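# Converse existence results for equilibrium problems: quasimonotonicity or optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual existence theorems for equilibrium problems rest either on a convexity condition of KKM type or on an acyclicity condition modelled on minimization. We prove converse results that assume neither.

Let $f$ be a bifunction on an open convex subset of $\mathbb R^n$, $n\ge2$, which vanishes on the diagonal and whose diagonal gradient $T$ vanishes only on a set of zero $(n-1)$-dimensional measure. Suppose that the equilibrium problem and its dual have a common solution on every triangle. For pseudomonotone $f$, this just means that the equilibrium problem is solvable there. If $f$ is a polynomial, we show that, on convex bodies and away from the zeros of $T$, the problem is either a quasimonotone variational inequality or the minimization of one rational function. If $f$ is of class $C^2$, a local form of this alternative holds on a dense open set. If moreover $T$ violates the Frobenius condition on a dense set, then $f$ is properly quasimonotone, and all its quasi-equilibrium problems with continuous convex constraints on a compact convex set are solvable.

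## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be open and convex, let $f:\Omega\times\Omega\to\mathbb R$, and let $K\subset\Omega$. The equilibrium problem and its dual, the convex feasibility problem, are

$$(EP)\qquad \text{find } x\in K \text{ such that } f(x,y)\ge0\quad\forall y\in K,$$

$$(CFP)\qquad \text{find } x\in K \text{ such that } f(y,x)\le0\quad\forall y\in K.$$

Replacing $K$ by a set $K(x)$ that depends on the unknown gives the quasi-equilibrium problem (QEP) and its Minty version (QMEP). We study the set of common solutions

$$\operatorname{Sol}(K)=EP(f,K)\cap CFP(f,K).$$

It equals $EP(f,K)$ if $f$ is pseudomonotone. It equals $CFP(f,K)$ if $K$ is convex and $f$ has the upper sign property.

There are two classical reasons for this set to be nonempty. The first is convexity. Its model is the variational inequality

$$(VIP)\qquad \text{find } x\in K \text{ such that } \langle T(x),y-x\rangle\ge0\quad\forall y\in K$$

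with $T$ generalized monotone, and its tool is Ky Fan's intersection theorem [9]. Aussel, Cotrina and Iusem [1] follow this route. They solve (QEP) for properly quasimonotone bifunctions with the upper sign property that are semistrictly quasiconvex in $y$, under continuity and interiority assumptions. Under similar assumptions they rewrite (EP) as a quasimonotone variational inequality. The second reason is acyclicity [2, 3]. Its model is $f(x,y)=h(y)-h(x)$, and it needs no convexity.

We ask whether there is a third reason. The known converse theorems build one of the two structures into their hypotheses. John [11] proved that an operator is properly quasimonotone if and only if its Minty inequality is solvable on all compact convex sets. The versions for bifunctions [4, 6] assume quasiconvexity in $y$, and the example $h(y)-h(x)$ shows that they fail without it. Acyclicity is necessary if solutions are required on all finite sets (see [6]), but not if they are required on convex sets only. Peters and Wakker [13] study choice from convex sets, but their choices are single-valued and continuous, which excludes nonconvex minimization.

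We assume neither convexity nor acyclicity of $f$, and neither uniqueness nor continuity of the solutions. Let $f(x,x)=0$ and $T(x)=\nabla_yf(x,x)$. Suppose that the zeros of $T$ have zero $(n-1)$-dimensional measure and that $\operatorname{Sol}(K)\neq\emptyset$ for every triangle $K$. We prove the following.

- If $f$ is a polynomial, there is no third reason. On convex bodies and away from the zeros of $T$, the problem is a quasimonotone variational inequality or a fractional program (Theorem 4.3).
- If $f$ is $C^2$, then near each point of a dense open set the problem is a quasimonotone variational inequality or a minimization problem (Theorem 4.1).
- If $f$ is $C^2$ and $T$ violates the Frobenius condition on a dense set, then the proper quasimonotonicity assumed in [1] is necessary, and solvability on triangles already implies solvability of (QEP) (Theorem 4.2). For analytic $f$, a violation at one point suffices.

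The idea is that a failure of convexity at one point pushes the solutions on nearby thin triangles to their vertices. Three such vertices cannot beat each other cyclically, and this forces $T$ to be integrable.

Section 2 contains the notation and the classical results that we use. Section 3 relates the equilibrium problem to variational inequalities and to minimization. Section 4 proves the classification theorems and gives two examples that delimit them.

## 2 Preliminaries

Throughout, $n\ge2$ and $\Omega\subset\mathbb R^n$ is nonempty, open and convex. Constraint sets are nonempty subsets of $\Omega$. A *triangle* is the convex hull of at most three points, and a *convex body* is a compact convex set with nonempty interior. We write $S(T,K)$ for the solution set of (VIP).

Recall that $f$

- is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;
- is *properly quasimonotone* if $x\notin\operatorname{conv}\{y:f(y,x)>0\}$ for every $x$;
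- has the *upper sign property* if $f(x,y)\ge0$ whenever $f((1-t)x+ty,x)\le0$ for all $t\in\,]0,1[$.

An operator $T$ is *quasimonotone* if $\langle T(x),y-x\rangle>0$ implies $\langle T(y),y-x\rangle\ge0$.

We put
$$T(x)=\nabla_yf(x,x),\qquad N=\{x\in\Omega:T(x)=0\},\qquad g(x,y)=f(x,y)-f(y,x),$$
and use the following assumptions.

$(H_1)$ $f$ is of class $C^2$ and $f(x,x)=0$ for all $x\in\Omega$.

$(H_2)$ $N$ has zero $(n-1)$-dimensional Hausdorff measure.

$(H_3)$ $\operatorname{Sol}(K)\neq\emptyset$ for every triangle $K\subset\Omega$.

Assumption $(H_2)$ holds, for instance, if the zeros of $T$ are isolated. Radial projections are locally Lipschitz, so $(H_2)$ implies that almost every line through a given point $x$ misses $N\setminus\{x\}$. Hence almost every line misses $N$, and $\Omega\setminus N$ is dense and connected.

Under $(H_1)$ we have $\nabla_yg(x,x)=2T(x)$. The function $\gamma(s,t)=g(x+sv,x+tv)$ is skew-symmetric, so $\gamma_{st}(0,0)=0$. Differentiating $\gamma_t(s,s)=2\langle T(x+sv),v\rangle$ therefore gives

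$$g(x,x+tv)=2t\langle T(x),v\rangle+t^2\langle T'(x)v,v\rangle+o(t^2).\tag{1}$$

In particular, for convex $K$,

$$\operatorname{Sol}(K)\subset EP(g,K)\subset S(T,K).\tag{2}$$

A solution on $K$ remains a solution on each subset that contains it. If $K_k\to K$ in the Hausdorff metric, then limits of points of $\operatorname{Sol}(K_k)$ belong to $\operatorname{Sol}(K)$.

**Definition 2.1.** *A point $x\in\Omega\setminus N$ is a* concavity point *if $\langle T'(x)e,e\rangle<0$ for some $e\perp T(x)$. It is a* twist point *if $\langle T'(x)v,v'\rangle\ne\langle T'(x)v',v\rangle$ for some $v,v'\perp T(x)$.*

Both kinds of points form open sets. The corresponding semidefiniteness and symmetry conditions are familiar from demand theory [12]. The twist points are those where the Frobenius condition $\alpha\wedge d\alpha=0$ fails for $\alpha=\langle T,dx\rangle$. Thus there are none if $n=2$, and for analytic $f$ they are either absent or dense.

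A $C^2$ hypersurface everywhere orthogonal to $T$ contains no twist point. Indeed, for a parametrization $\sigma$, differentiating $\langle T(\sigma),\partial_i\sigma\rangle=0$ shows that $\langle T'\partial_j\sigma,\partial_i\sigma\rangle$ is symmetric in $i,j$. Conversely, suppose that an open subset of $\Omega\setminus N$ has no twist point. By the Frobenius theorem [10, Ch. VI], near each of its points $T$ is a positive multiple of the gradient of a $C^1$ function.

**Definition 2.2.** *The bifunction $f$ is* variational *if $T$ is quasimonotone and, for all $x,y\in\Omega$,*

$$\langle T(x),y-x\rangle>0\ \Rightarrow\ f(y,x)\le0\le f(x,y).\tag{3}$$

If $x\notin N$, then (3) extends by continuity to $\langle T(x),y-x\rangle\ge0$. So a variational bifunction has no concavity point, by (1), and it satisfies
$$\operatorname{Sol}(K)\setminus N=S(T,K)\setminus N\quad\text{for every convex }K.$$

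The next lemma is a variant of the first-order criteria of [7, 12].

**Lemma 2.1.** *Assume $(H_1)$ and $(H_2)$. If there is no concavity point, then $T$ is quasimonotone.*

*Proof.* Otherwise there is a nonempty open set of pairs $(a,e)$ such that
$$\langle T(a),e\rangle>0>\langle T(a+e),e\rangle\quad\text{and}\quad[a,a+e]\subset\Omega\setminus N.$$
The $C^1$ function $(t,a,e)\mapsto\langle T(a+te),e\rangle$, $t\in\,]0,1[$, has no critical point: for $v=T(a+te)$, its derivative in the direction $(0,-tv,v)$ is $\|v\|^2$. Its zero set is thus a $C^1$ manifold of dimension $2n$. Apply Sard's theorem to the projection of this manifold onto the variables $(a,e)$. We obtain a pair for which all zeros of $t\mapsto\langle T(a+te),e\rangle$ are simple. The first zero gives a concavity point. □

We call a constraint map $K:C\to2^C$ *admissible* if $C\subset\Omega$ is nonempty, compact and convex, and $K$ is closed and lower semicontinuous with nonempty convex values. We use the one-agent case of the theorem of Shafer and Sonnenschein.

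**Proposition 2.1** ([16]). *Let $K:C\to2^C$ be admissible. Let $B:C\to2^C$ have a relatively open graph and satisfy $x\notin\operatorname{conv}B(x)$ for all $x$. Then some $x\in K(x)$ satisfies $B(x)\cap K(x)=\emptyset$.*

We also need three algebraic facts. For the first two see [5]. The third is Gordan's extension of Lüroth's theorem [15, §1.2].

**Proposition 2.2.**

i) *Let $V,W$ be real polynomials in $m$ variables, with $V$ irreducible. If $V$ does not divide $W$, their common real zeros form a set of dimension at most $m-2$. In particular, $V$ divides $W$ if both vanish on a piece of smooth hypersurface.*

ii) *A semialgebraic map from a set of dimension at most $d$ to a semialgebraic manifold of dimension $d$ has a finite fibre over almost every point.*

iii) *A field between $\mathbb R$ and $\mathbb R(y_1,\dots,y_n)$ of transcendence degree one is generated over $\mathbb R$ by one rational function.*

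## 3 Problem relationships

### 3.1 Concavity forces integrability

Let $Z=\{(x,y)\in\Omega\times\Omega:g(x,y)=0\}$ and $Z(x)=\{y\in\Omega:g(x,y)=0\}$.

**Proposition 3.1.** *Assume $(H_1)$ and $(H_3)$, and let $x_0$ be a concavity point. Then every neighbourhood of $(x_0,x_0)$ contains a nonempty relatively open subset of $Z$ on which $\nabla_yg(x,y)$ is a nonzero multiple of $T(y)$. Moreover, $x_0$ is not a twist point.*

*Proof.* Choose an open cone $\Gamma=-\Gamma$, not containing $0$, and an arbitrarily small open ball $U$ around $x_0$ such that

- $\langle T'(x)v,v\rangle<0$ for $x\in U$ and $v\in\Gamma$;
- $T(x)^\perp$ meets $\Gamma$ for $x\in U$;
- $\nabla_yg\ne0$ on $U\times U$.

Call three points of $U$ a *thin triple* if their pairwise differences lie in $\Gamma$. This is an open condition.

Let $a,b,c$ be a thin triple. Any other point of its convex hull is interior to a segment of the hull with direction in $\Gamma$. By (1), such a point is not a solution on the hull. So $(H_3)$ makes one of $a,b,c$ a solution, and the inequalities

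$$g(a,b)<0,\qquad g(b,c)<0,\qquad g(c,a)<0\tag{4}$$

cannot all hold. We deduce that, for every thin triple,

$$g(a,b)=g(b,c)=0\ \Rightarrow\ g(a,c)=0.\tag{5}$$

Indeed, if (5) fails, we may assume $g(c,a)<0$ after exchanging $a$ and $c$. Since $\nabla_yg\neq0$, a small move of $c$ gives $g(b,c)<0$. A sufficiently small move of $b$ then gives $g(a,b)<0$ and keeps the other two inequalities. This yields (4) for a thin triple.

Put $Z'=\{(a,c)\in Z\cap(U\times U):c-a\in\Gamma\}$. For $c\in U$, the set $Z(c)\cap U$ is a $C^2$ hypersurface through $c$, with tangent space $T(c)^\perp$ there. It therefore contains points $b_k\to c$ with $b_k-c\in\Gamma$. Taking $c=x_0$, we see that $Z'$ contains a pair $(a_0,x_0)$.

Now let $(a,c)\in Z'$ and take $b_k$ as above. For large $k$ the triple $a,b_k,c$ is thin, so $g(a,b_k)=0$ by (5). Applying (5) to $a$, $b_k$ and points near $c$ shows that $Z(a)$ and $Z(b_k)$ coincide near $c$. Hence $\nabla_yg(a,c)$ is parallel to $\nabla_yg(b_k,c)$, which tends to $2T(c)$. This proves the first assertion.

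Finally, near $x_0$ the hypersurface $Z(a_0)$ is orthogonal to $T$, so $x_0$ is not a twist point. □

### 3.2 Formulation as a variational inequality

**Proposition 3.2.** *Assume $(H_1)$, $(H_2)$ and $(H_3)$. If there is no concavity point, then $f$ is variational.*

*Proof.* By Lemma 2.1, $T$ is quasimonotone. Let $\langle T(x),y-x\rangle>0$. By continuity and $(H_2)$, it suffices to prove (3) when $[x,y]$ misses $N$.

Fix $z\in\,]x,y]$. For all $x'$ near $x$ we have $\langle T(x'),z-x'\rangle>0$, and hence $\langle T(z),z-x'\rangle\ge0$. Since $T(z)\ne0$, it follows that $\langle T(z),z-x\rangle>0$. Thus $z\notin S(T,[x,y])$. By (2) and $(H_3)$, $\operatorname{Sol}([x,y])=\{x\}$. □

### 3.3 Formulation as a minimization problem

The next proof shortens a planar chain of comparisons. This idea comes from revealed preference theory with two goods [14, 13].

**Proposition 3.3.** *Assume $(H_1)$ and $(H_3)$. Suppose that $x_0\in\Omega\setminus N$ has a neighbourhood without twist points. Then there are an open ball $U'$ around $x_0$ and a $C^1$ function $h$ on $U'$ such that $\operatorname{Sol}(K)=\arg\min_Kh$ for every compact convex $K\subset U'$.*

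*Proof.* Put $\nu=T(x_0)$. Choose an open ball $U$ around $x_0$ on which $T$ is a positive multiple of some $\nabla h$, and such that $\langle\nabla_yg,\nu\rangle>0$ on $U\times U$. Then $\langle T,\nu\rangle>0$ and $\langle\nabla h,\nu\rangle>0$ on $U$. Take $U'$ so small that, for all $z\in U'$ and $r\in h(U')$, the line $z+\mathbb R\nu$ meets $\{h=r\}$ in $U$.

For distinct $p,q\in U$, write $q\rhd p$ if $q'\in EP(g,[p',q'])$ for all $(p',q')$ near $(p,q)$. This relation is open and has three properties.

(a) *If $q\rhd p$, then $EP(g,[p,q])=\{q\}$.* Indeed, $g(q,\cdot)\ge0$ near each $z\in[p,q[$. Since its gradient is nonzero, $g(q,z)>0$, that is, $g(z,q)<0$.

(b) *If $\langle T,q-p\rangle<0$ on $[p,q]$, then $q\rhd p$.* This follows from (2) and $(H_3)$, because the hypothesis is open.

(c) *Suppose that $c\rhd b$, $b\rhd a$ and $b=(1-\lambda)a+\lambda c-\mu\nu$, where $0<\lambda<1$, $\mu>0$ and $c-a$ is not parallel to $\nu$. Then $c\rhd a$.* For $(a',c')$ near $(a,c)$, define $b'$ by the same formula and let $z$ be a solution on the triangle $a'b'c'$. By (2), the direction $-\nu$ is not feasible at $z$, so $z\in[a',b']\cup[b',c']$. If $z\in[a',b']$, then $z=b'$ by (a). Thus $z\in[b',c']$ in any case, and (a) gives $z=c'$.

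Now let $x\in\operatorname{Sol}(K)$, and suppose that $h(y)<h(x)$ for some $y\in K$. Since $\langle T(x),y-x\rangle\ge0$, the vector $y-x$ is not parallel to $\nu$. Give the point $x+s(y-x)+w\nu$ the coordinates $(s,w)$. The equation
$$h\big(x+s(y-x)+w(s)\nu\big)=(1-s)h(x)+sh(y),\qquad s\in[0,1],$$
defines a $C^1$ curve in $U$ from $x$ to $y$, along which $h$ has negative derivative. Inscribe a polygon $p_0=x,p_1,\dots$ in this curve, so fine that $\langle T,p_{i+1}-p_i\rangle<0$ on each edge.

Since $\langle T(x),y-x\rangle\ge0$, the vertex $p_1$ has $w<0$. Stop the polygon at its first return to $w=0$, and call that point $p_m$. Then $p_m\in\,]x,y]$, the intermediate vertices have $w<0$, and $p_{i+1}\rhd p_i$ by (b).

The first vertex at which $w$ is minimal lies strictly below the chord joining its neighbours. By (c) it can be deleted. Repeating this deletes all intermediate vertices and gives $p_m\rhd x$. By (a), this contradicts $x\in\operatorname{Sol}(K)$. Hence $\operatorname{Sol}(K)\subset\arg\min_Kh$.

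Conversely, let $x$ minimize $h$ on $K$, let $y\in K$, and put $y_\varepsilon=y+\varepsilon\nu$. For small $\varepsilon>0$, $x$ is the only minimizer of $h$ on $[x,y_\varepsilon]$. The inclusion just proved and $(H_3)$ give $x\in\operatorname{Sol}([x,y_\varepsilon])$. Letting $\varepsilon\to0$ yields $f(y,x)\le0\le f(x,y)$. □

## 4 Classification of solvable problems

### 4.1 Smooth bifunctions and quasi-equilibria

**Theorem 4.1.** *Assume $(H_1)$ and $(H_3)$. Every point of some dense open subset of $\Omega\setminus N$ is the centre of an open ball $U$ on which one of the following holds:*

i) *$T$ is quasimonotone, and $\operatorname{Sol}(K)=S(T,K)$ for all compact convex $K\subset U$;*

ii) *there is a $C^1$ function $h$ such that $\operatorname{Sol}(K)=\arg\min_Kh$ for all compact convex $K\subset U$.*

*Proof.* Let $W$ be the open set of twist points. A ball contained in $W$ misses $N$ and, by Proposition 3.1, has no concavity point. Proposition 3.2, applied on this ball, gives i). At points of $\Omega\setminus(N\cup\overline W)$, Proposition 3.3 gives ii). These two open sets have a union that is dense in $\Omega\setminus N$. □

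**Theorem 4.2.** *Assume $(H_1)$ and $(H_2)$, and consider the following conditions:*

i) *$f$ is variational;*

ii) *(QEP) and (QMEP) have a common solution for every admissible constraint map;*

iii) *$\operatorname{Sol}(K)\ne\emptyset$ for every compact convex $K$;*

iv) *$\operatorname{Sol}(K)\ne\emptyset$ for every triangle $K$.*

*Then i) $\Leftrightarrow$ ii) $\Rightarrow$ iii) $\Rightarrow$ iv). Condition i) implies that $f$ is properly quasimonotone, and the converse holds if $f$ has the upper sign property.*

*If the twist points are dense in $\Omega$, in particular if $f$ is real-analytic and has one twist point, then the four conditions are equivalent.*

*Proof.* Assume i). The map
$$B(x)=\{y\in\Omega:f(x,y)<0\text{ or }f(y,x)>0\}$$
has an open graph. For $x\notin N$, (3) gives $B(x)\subset\{y:\langle T(x),y-x\rangle<0\}$. So the set $\{x:x\in\operatorname{conv}B(x)\}$ is contained in $N$. It is also open, as one sees by translating $x$ and the points of a convex combination by the same small vector. Hence it is empty. Thus $f$ is properly quasimonotone, and Proposition 2.1 gives ii).

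If $f$ is properly quasimonotone, Proposition 2.1 applied to $x\mapsto\{y\in C:f(y,x)>0\}$ gives a solution of (QMEP). Under the upper sign property it also solves (QEP), so ii) holds.

The implications ii) $\Rightarrow$ iii) $\Rightarrow$ iv) are immediate.

Assume ii). By Proposition 3.2, to obtain i) it suffices to exclude a concavity point $x_0$. Let $e$ be as in Definition 2.1, and identify $t\in\mathbb R$ with $x_0+te$. By (1), for small $\delta>0$ we have $g(0,-\delta)<0$, and also $\langle T(t),e\rangle<0$ on $]0,\delta]$. Choose $\eta\in\,]0,\delta/2[$ with $g(2\eta,-\delta)<0$.

On $C=[-\delta,\delta]$ put $K(t)=[l(t),2\eta]$, where the continuous function $l$ equals $\eta$ for $t\le\eta$, equals $-\delta$ for $t\ge2\eta$, and is affine in between. The fixed points of $K$ form the interval $[\eta,2\eta]$. Those with $t<2\eta$ are not solutions, by (2). Nor is $2\eta$, since $-\delta\in K(2\eta)$. This contradicts ii).

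Finally, assume iv) and let the twist points be dense. By Proposition 3.1, the open set of concavity points contains no twist point, so it is empty. Proposition 3.2 gives i). □

**Remark 4.1.** The implication i) $\Rightarrow$ ii) is an application of [16]. The main content of the theorem is iv) $\Rightarrow$ i). Under $(H_1)$ and $(H_2)$, with dense twist points and the upper sign property, it shows that solvability of (CFP) on triangles forces proper quasimonotonicity. No convexity of $f(x,\cdot)$ is assumed.

### 4.2 Polynomial bifunctions

For a function $h$ on $\Omega\setminus N$ and a convex body $K$, let $A_h(K)$ be the set of limits of minimizing sequences of $h$ on $K\setminus N$. Under $(H_2)$ this set is nonempty. It equals $\arg\min_Kh$ if $h$ extends continuously to $K$.

**Definition 4.1.** *The bifunction $f$ is* fractional *if there are polynomials $P,Q$, with $Q>0$ on $\Omega\setminus N$, such that $h=P/Q$ satisfies*
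$$A_h(K)\subset\operatorname{Sol}(K)\subset A_h(K)\cup N\quad\text{for every convex body }K\subset\Omega.$$

**Theorem 4.3.** *Let $f$ be a polynomial satisfying $(H_1)$ and $(H_2)$. The following are equivalent:*

i) *$\operatorname{Sol}(K)\neq\emptyset$ for every triangle $K\subset\Omega$;*

ii) *$\operatorname{Sol}(K)\neq\emptyset$ for every compact convex $K\subset\Omega$;*

iii) *$f$ is variational or fractional.*

*Proof.* If $f$ is variational, ii) follows from Theorem 4.2. If $f$ is fractional, ii) holds for convex bodies, and then for all compact convex sets by approximation. Clearly ii) implies i).

Assume i), and suppose that $f$ is not variational. By Proposition 3.2 there is a concavity point $x_0$. We show in four steps that $f$ is fractional.

*Step 1: factorization of $g$.* Since $\nabla_yg(x_0,x_0)\ne0$, we can write $g=V\psi$, with $V$ irreducible, $V(x_0,x_0)=0$ and $\psi(x_0,x_0)\ne0$. In particular, $V$ does not divide $\psi$, and $V$ vanishes on the diagonal.

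The polynomial $V(y,x)$ is also an irreducible factor of $g$ vanishing at $(x_0,x_0)$, so $V(y,x)=\pm V(x,y)$. A symmetric function that vanishes on the diagonal has zero gradient there. Hence $V$ is skew-symmetric.

Put $D_{ij}=T_i(y)\partial_{y_j}-T_j(y)\partial_{y_i}$. By Proposition 3.1, $D_{ij}V$ vanishes on a piece of smooth hypersurface in $\{V=0\}$. By Proposition 2.2 i), $D_{ij}V=c_{ij}V$ for a polynomial $c_{ij}$. Comparing degrees in $x$ shows that $c_{ij}$ depends on $y$ only.

Write $V(x,y)=\sum_\beta a_\beta(y)x^\beta$, keeping only the nonzero terms. Then $D_{ij}a_\beta=c_{ij}a_\beta$, so every ratio $a_\beta/a_{\beta'}$ has its gradient parallel to $T$. By the Jacobian criterion, these ratios generate a field of transcendence degree at most one. They are not all constant, because a nonzero skew-symmetric function is not of the form $b(x)a(y)$. By Proposition 2.2 iii), the field is $\mathbb R(P/Q)$ for coprime polynomials $P,Q$ with $P/Q$ nonconstant.

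Consequently $a_\beta=\rho\,L_\beta(P,Q)$, where $\rho$ is a rational function and the $L_\beta$ are binary forms of one degree $d$ with no common factor. The $a_\beta$ have no common factor, since $V$ is irreducible. Neither have the $L_\beta(P,Q)$: the ideal generated by the $L_\beta$ contains a power of each variable, so a common factor would divide powers of both $P$ and $Q$. Thus $\rho$ is constant.

It follows that $V(x,\cdot)$ lies in the span of the polynomials $u_i=P^iQ^{d-i}$. By skew-symmetry, $V$ is a linear combination of the polynomials $u_i(x)u_j(y)-u_j(x)u_i(y)$. Each of them is divisible by $Q(x)P(y)-P(x)Q(y)$. Since $V$ is irreducible, after rescaling $P$ we get
$$V(x,y)=Q(x)P(y)-P(x)Q(y),\qquad 2T(x)=\psi(x,x)\,(Q\nabla P-P\nabla Q)(x).$$

On the connected set $\Omega\setminus N$, neither $\psi(x,x)$ nor $F=Q+iP$ vanishes. Changing the signs of $P$, $V$ and $\psi$ if necessary, we may assume $\psi(x,x)>0$ there. Let $\theta$ denote a continuous argument of $F$, defined locally or along a segment of $\Omega\setminus N$. Then $T$ is a positive multiple of $\nabla\theta$, and

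$$V(x,y)=|F(x)|\,|F(y)|\,\sin\big(\theta(y)-\theta(x)\big).\tag{6}$$

*Step 2: solutions on segments.* We claim that, for $x\neq y$ with $[x,y]\subset\Omega\setminus N$,

$$\theta>\theta(x)\text{ on }]x,y]\ \Rightarrow\ x\in\operatorname{Sol}([x,y])\ \text{ and }\ \theta(y)\le\theta(x)+\pi.\tag{7}$$

Let $G$ be the open set of pairs that satisfy the hypothesis of (7) and also $\langle T(x),y-x\rangle>0$. Since $\theta$ is analytic along segments, any pair satisfying the hypothesis of (7) is a limit of pairs $(x',y)\in G$ with $x'\in\,]x,y[$. The conclusion passes to limits, so it suffices to prove it on a dense subset of $G$.

The common zeros of $V$ and $\psi$ form a set of dimension at most $2n-2$, which is the dimension of the space of lines. Map each off-diagonal common zero $(u,w)$ to the line through $u$ and $w$. By Proposition 2.2 ii) and $(H_2)$, we may assume that the line $\ell$ through $x$ and $y$ misses $N$, and that $V$ and $\psi$ have finitely many common zeros in $J\times J$, where $J=\ell\cap\Omega$. Identify $J$ with an interval so that $x<y$.

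Let $E$ be the set of first coordinates of these common zeros. We shall use the following observation:

$(*)$ if $u\in J\setminus E$ and $V(u,\cdot)$ changes sign at a point of $J$, then so does $g(u,\cdot)$.

Let $D$ be the set of zeros of $\theta'$ in $J$. It is finite, because $\langle T,y-x\rangle$ is a nonzero polynomial on $\ell$. For $z\in D$, the polynomial $g(z,\cdot)$ does not vanish identically on $\ell$, by (6) and $\psi(z,z)>0$. Moving $x$ slightly along $\ell$, we may therefore assume that $x\notin E$ and that $g(x,z)\ne0$ for all $z\in D$.

The points $y'\in[x,y]$ with $x\in\operatorname{Sol}([x,y'])$ form a closed interval $[x,y^*]$. Suppose $y^*<y$. Choose $y'\in\,]y^*,y[\,\setminus E$ such that $]y^*,y']$ misses $D$, and take $z\in\operatorname{Sol}([x,y'])$. Then $z\ne x$, and two cases remain.

- If $z<y'$, then $z\in D$ by (2), so $z\le y^*$. Hence $g(x,z)\ge0$ and $g(z,x)\ge0$. This gives $g(x,z)=0$, which was excluded.
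- If $z=y'$, then $\theta'(y')<0$ by (2). So $\theta-\theta(y')$ is positive just to the left of $y'$ and negative at $x$. Being analytic, it changes sign at a point of $]x,y'[$. By (6) and $(*)$, so does $g(y',\cdot)$. This contradicts $y'\in\operatorname{Sol}([x,y'])$.

Thus $x\in\operatorname{Sol}([x,y])$. If $\theta(y)>\theta(x)+\pi$, then $V(x,\cdot)$ changes sign at a point of $]x,y[$, and $(*)$ again gives a contradiction. This proves (7).

Applying (7) between a maximizer of $\theta$ and a nearest minimizer, we conclude that $\theta$ oscillates by at most $\pi$ on every segment of $\Omega\setminus N$.

*Step 3: $F$ takes its values in a half-plane.* Call $x,y\in\Omega\setminus N$ *antipodal* if $F(y)/F(x)$ is a negative real number. We first show that every antipodal pair satisfies $\langle T(y),y-x\rangle=0$.

Otherwise the line from $x$ through $y$ crosses the level set of $\theta$ at $y$ transversally. A nearby line through $x$ that misses $N$ also crosses this level set transversally, at a point $y'$. Along $[x,y']$, $\theta$ changes by an odd multiple of $\pi$. Moving $y'$ slightly along the line makes the absolute value of this change exceed $\pi$, contrary to Step 2.

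Suppose now that an antipodal pair exists. By (6), near this pair $\{V=0\}$ is a smooth hypersurface consisting of antipodal pairs. By Proposition 2.2 i), $V$ divides the nonzero polynomial $\langle T(y),y-x\rangle$. So $V$ is affine in $x$, and therefore $P$ and $Q$ are affine. The field $Q\nabla P-P\nabla Q$ then has a skew-symmetric Jacobian. This gives $\langle T'(x_0)e,e\rangle=0$ for all $e\perp T(x_0)$, contrary to the choice of $x_0$.

Hence $F/|F|$ maps $\Omega\setminus N$ onto a connected subset of the circle without opposite points. This subset is open because $\nabla\theta\neq0$, so it lies in an open half-circle. Multiplying $F$ by a constant of modulus one does not change $V$. We may thus assume that $Q>0$ on $\Omega\setminus N$ and that $\theta=\arctan h$, where $h=P/Q$.

*Step 4: solutions on convex bodies.* Let $K$ be a convex body and let $m=\inf_{K\setminus N}h\ge-\infty$. Since $\nabla h\neq0$, we have $h>m$ on $(\operatorname{int}K)\setminus N$.

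Let $x_k\to b$ be a minimizing sequence. For almost every $y\in\operatorname{int}K$, the segment $]b,y]$ and all the segments $[x_k,y]$ miss $N$. Fix such a point $y\ne b$, and let $z_k$ be the minimizer of $h$ on $[x_k,y]$ nearest to $y$. Then $h(z_k)\to m$, while $h>m$ on $]b,y]$. Hence $z_k\to b$.

By (7), $f(y,z_k)\le0\le f(z_k,y)$, and therefore $f(y,b)\le0\le f(b,y)$. By density this holds for all $y\in K$. Thus $A_h(K)\subset\operatorname{Sol}(K)$.

Finally, let $x\in\operatorname{Sol}(K)\setminus N$ and suppose that $h(x)>m$. Choose $y\in\operatorname{int}K$ such that $[x,y]$ misses $N$ and $h(y)<h(x)$. Choose a regular value $r\in\,]h(y),h(x)[$ of the restriction of $h$ to $[x,y]$. Let $z$ be the first point of this segment, starting from $x$, at which $h=r$. Then $z\in\operatorname{int}K$ and $(z,x)\in G$.

For all $z'$ near $z$, (7) gives $g(z',x)\ge0$, while $x\in\operatorname{Sol}(K)$ gives $g(x,z')\ge0$. So the polynomial $g(x,\cdot)$ vanishes on an open set, and hence identically. Then $T(x)=0$, a contradiction. Therefore $h(x)=m$ and $x\in A_h(K)$. □

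### 4.3 Analytic bifunctions

A global alternative also holds for analytic preference relations with regular connected indifference sets. The connectedness argument at the end of the proof is of the type used by Sonnenschein [17].

**Theorem 4.4.** *Let $f$ be real-analytic and skew-symmetric. Suppose that, for every $x$, the set $Z(x)$ is connected and $\nabla_yf(x,\cdot)$ does not vanish on it. Then (EP) is solvable on every triangle if and only if $f$ is variational or there is a continuous function $h:\Omega\to\mathbb R$ such that*
$$f(x,y)\ge0\iff h(x)\le h(y).$$

*Proof.* Here $g=2f$, $N=\emptyset$ and $\operatorname{Sol}(K)=EP(f,K)$. Sufficiency follows from Theorem 4.2 and the Weierstrass theorem.

Assume $(H_3)$ and suppose that $f$ is not variational. By Proposition 3.2 there is a concavity point. The set $Z$ is an analytic hypersurface. It is connected, because each $\{x\}\times Z(x)$ is connected and meets the diagonal. By Proposition 3.1 and the identity theorem, $\nabla_yf(x,y)$ is parallel to $T(y)$ on all of $Z$.

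Each $Z(x)$ is therefore a connected integral hypersurface of $T^\perp$ through $x$, closed in $\Omega$. By local uniqueness of integral hypersurfaces, two of them that meet must coincide. So $f(x,y)=0$ is an equivalence relation with connected classes, and the sign of $f(x,y)$ depends only on the classes of $x$ and $y$.

Suppose that $f(a,b)$, $f(b,c)$ and $f(c,a)$ are all positive. The set $\{w:f(w,b)>0,\ f(c,w)>0\}$ is open, contains $a$ and omits $b$. It is also closed in $\Omega$, since $f(w,b)=0$ forces $f(c,w)<0$, and $f(c,w)=0$ forces $f(w,b)<0$. This contradicts the connectedness of $\Omega$.

The relation $f(x,y)\ge0$ is thus complete, closed and transitive. By Debreu's theorem [8], such a relation on $\Omega$ is represented by a continuous function. □

### 4.4 Two examples

In $\mathbb R^3$, write $x=(u,v,w)$, $y=(u',v',w')$ and $d=uv'-vu'$. Both bifunctions below are skew-symmetric.

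**Example 4.1.** *Assumption $(H_2)$ cannot be dropped from Theorems 4.2 and 4.3.* Put $R(x)=(-v,u,1)$ and
$$f(x,y)=ww'\,(w'-w+d)=ww'\,\langle R(x),y-x\rangle .$$
If a compact convex set meets the plane $w=0$, any point of the intersection is a solution. Otherwise $ww'>0$ on the set, and any solution of the variational inequality for $R$ is a solution.

Here $T=w^2R$, and every point off the plane is a twist point. So the problem is not the minimization of a $C^1$ function on any ball off the plane. Nor is $f$ variational or properly quasimonotone. Indeed, $x=(1,0,1)$ is the midpoint of $y_1=(1,-4,3)$ and $y_2=(1,4,-1)$, both values $f(y_i,x)$ are positive, and $\langle T(x),y_2-x\rangle=2$.

**Example 4.2.** *For a $C^\infty$ bifunction, the two cases of Theorem 4.1 can coexist without either holding globally.* Let $\chi(w)=e^{1/w}$ for $w<0$ and $\chi(w)=0$ for $w\ge0$. Put
$$h(x)=w+\chi(-w)(1+\cos u),\qquad f(x,y)=h(y)-h(x)+\chi(w)\chi(w')\,d.$$
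Then $N=\emptyset$, all points with $w<0$ are twist points, and $(0,0,1)$ is a concavity point.

Nevertheless, every compact convex set $K$ carries a solution. If $K\subset\{w\ge0\}$, minimize $h$. Otherwise, let $x$ solve the variational inequality on $K$ for the continuous field $(-\chi(w)^2v,\chi(w)^2u,1)$, so that
$$w'-w+\chi(w)^2d\ge0\quad\text{for all }y\in K.$$
Since $K$ contains a point with $w'<0$, this forces $w<0$. Now $h(x)=w$, $h(y)\ge w'$, and $\chi$ is nonincreasing. Hence
$$f(x,y)\ge(w'-w)\Big(1-\frac{\chi(w')}{\chi(w)}\Big)\ge0\quad\text{for all }y\in K.$$

**Remark 4.2.** Some link with the dual problem is indispensable, since the variational inequality of any continuous field is solvable on every compact convex set. We do not prove a global alternative for analytic bifunctions without twist points that fall outside Theorems 4.3 and 4.4. For these, under $(H_1)$ and $(H_3)$, Proposition 3.3 gives a minimization problem near each point of $\Omega\setminus N$.

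## References

[1] D. Aussel, J. Cotrina and A. Iusem, *Existence results for quasi-equilibrium problems*, preprint (2014).

[2] T.C. Bergstrom, *Maximal elements of acyclic relations on compact sets*, J. Econom. Theory, 10 (1975), 403-404.

[3] M. Bianchi, G. Kassay and R. Pini, *Existence of equilibria via Ekeland's principle*, J. Math. Anal. Appl., 305 (2005), 502-512.

[4] M. Bianchi and R. Pini, *A note on equilibrium problems with properly quasimonotone bifunctions*, J. Global Optim., 20 (2001), 67-76.

[5] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin (1998).

[6] J. Cotrina and A. Svensson, *The finite intersection property for equilibrium problems*, J. Global Optim., 79 (2021), 941-957.

[7] J.-P. Crouzeix and J.A. Ferland, *Criteria for differentiable generalized monotone maps*, Math. Program., 75 (1996), 399-406.

[8] G. Debreu, *Representation of a preference ordering by a numerical function*, in *Decision Processes*, Wiley, New York (1954), 159-165.

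[9] K. Fan, *A generalization of Tychonoff's fixed point theorem*, Math. Ann., 142 (1961), 305-310.

[10] P. Hartman, *Ordinary Differential Equations*, Wiley, New York (1964).

[11] R. John, *A note on Minty variational inequalities and generalized monotonicity*, in *Generalized Convexity and Generalized Monotonicity*, Lecture Notes in Econom. and Math. Systems 502, Springer, Berlin (2001), 240-246.

[12] R. Kihlstrom, A. Mas-Colell and H. Sonnenschein, *The demand theory of the weak axiom of revealed preference*, Econometrica, 44 (1976), 971-978.

[13] H. Peters and P. Wakker, *Independence of irrelevant alternatives and revealed group preferences*, Econometrica, 59 (1991), 1787-1801.

[14] H. Rose, *Consistency of preference: the two-commodity case*, Rev. Econom. Stud., 25 (1958), 124-125.

[15] A. Schinzel, *Polynomials with Special Regard to Reducibility*, Cambridge University Press (2000).

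[16] W. Shafer and H. Sonnenschein, *Equilibrium in abstract economies without ordered preferences*, J. Math. Econom., 2 (1975), 345-348.

[17] H. Sonnenschein, *The relationship between transitive preference and the structure of the choice space*, Econometrica, 33 (1965), 624-634.
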